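\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{\bf An Instrumental Variable Method for Treatment Switching in Open-Label Trials Allowing Carry-Over Effects or Unrestricted Late Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patients in a randomized trial often leave their assigned treatment for reasons related to prognosis. If the trial is open-label, the assignment may also affect survival directly, so that it is an invalid instrumental variable. The existing structural cumulative survival method for this setting assumes that treatment effects are short-lived, and that assignment does not interact with unmeasured confounders in determining treatment at any visit. We show that either requirement can be lifted. For short-lived effects, absence of interaction is needed at the first visit only. If it holds at every visit, and the structural model holds given the whole treatment path, then arbitrary additive carry-over effects can be estimated from the one binary instrument. We construct a recursive estimator that is uniformly consistent and asymptotically Gaussian under a rank condition, with censoring allowed to depend on treatment history. At interior points of the model the estimator is efficient, and no regular estimator exists if the rank condition fails. We also characterize uniqueness in the singular case and find settings in which the optimal rate is $n^{-1/4}$.
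\end{abstract}

\section{Introduction}\label{sec:intro}

Randomization makes the arms of a clinical trial comparable at entry, but it does not keep patients on the treatment they were assigned. Some switch after their disease progresses, and others stop a drug they cannot tolerate. A comparison of the arms then no longer measures the effect of taking the treatment. Adjustment by weighting or by G-estimation \citep{rf2000,seaman2020} recovers this effect only if the prognostic factors behind switching have been recorded.

Instrumental variable (IV) methods avoid that requirement by using the assignment as an instrument \citep{rt1991}. Building on \citet{mart2017}, \citet{yt2023} developed such a method under a structural cumulative survival model (SCSM). Subsequent work has addressed double robustness \citep{mich2025}, real-world data \citep{liu2026} and competing risks \citep{li2026}, and \citet{wang2026} took a principal stratification approach. These methods need a valid instrument. In an open-label trial, knowledge of the assignment can change care and behavior, and the exclusion restriction is in doubt.

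For a point exposure, the exclusion restriction can be traded for heteroscedasticity \citep{rig2003,lew2012,tsw2021,bu2025}. For longitudinal exposures, \citet{dukes2022} use negative controls. The work closest to ours is \citet{ying2022}, who adapted the no-interaction assumption of \citet{tsw2021} to treatment switching. Theorem~1 of that paper states that a recursive estimator of the treatment effect and of the direct effect of assignment is uniformly consistent and asymptotically Gaussian. It assumes no interaction at every visit. It assumes that the effect of a dose ends at the next visit, a restriction described there as necessary with one instrument. It also assumes that the true effects form the minimum-norm solution of an integral equation, and leaves open when this is so.

We improve this theorem as follows.
\begin{enumerate}
\item In the structural model of \citet{ying2022}, no interaction is needed only at the first visit. Later switching may depend on prognosis and assignment in any way.
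\item If no interaction holds at all visits and the structural model holds given the whole treatment path, effects need not be short-lived. Each dose may have its own unknown effect at every later time. Some such strengthening of the structural model is already needed in \citet{ying2022}, whose estimating equation can otherwise be biased (Section~\ref{sec:counter}).
\item In both cases, and in those between them, we give a rank condition that is necessary and sufficient for regular root-$n$ estimation at interior laws. When it holds, our estimator attains the efficiency bound for the whole effect curve (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item Without the rank condition, uniqueness of a short-lived effect reduces to a quadratic equation. The effect can remain identified with no heteroscedasticity at all on an interval, and the optimal rate is then $n^{-1/4}$ (Theorem~\ref{thm:sing}).
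\end{enumerate}
The results rest on a balance equation. Once survivors are reweighted to remove the treatment effect, the difference between arms in the mean of a \emph{past} treatment stays constant during follow-up. Each visit without interaction thus supplies an equation at every later time. For a single visit this is a survival form of the multiplicative moment condition of \citet{tsw2021}.

Section~\ref{sec:pre} sets out the model and assumptions. Section~\ref{sec:est} gives the estimator and the theorems, and Section~\ref{sec:ex} works through examples. The appendix contains the identification result and the proofs. Our results are asymptotic, for a fixed number of visits, and we report no numerical study.

\section{Preliminaries}\label{sec:pre}

We use the following notation.
\begin{itemize}
\item $Z\in\{0,1\}$ is the assignment, with $0<\P(Z=1)<1$. The event and censoring times are $T>0$ and $C>0$. Put $X=T\wedge C$, $N(t)=\one(X\le t,T\le C)$ and $Y(t)=\one(X\ge t)$.
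\item Visits take place at $0=t_1<\dots<t_M$, follow-up ends at $\tau=t_{M+1}>t_M$, and $I_m=[t_m,t_{m+1}]$. The treatment taken from visit $m$ is $D_m\in\{0,1\}$, and $\bar D_m=(D_1,\dots,D_m)^\top$. The path $\bar D_M$ is defined for every patient, but $D_m$ is observed only if $X>t_m$.
\item $T_k$ is the event time had both the treatment and the direct effect of assignment been withdrawn from $t_k$ onward. Thus $T_1$ is the untreated event time and $T_{M+1}=T$. As usual, $\{T_k>t\}=\{T>t\}$ for $t\le t_k$.
\end{itemize}

Fix an integer $1\le J\le M$, the number of visits at which we shall assume no interaction. Our SCSM states that, for each $m$ and $t_m\le t\le\tau$,
\begin{equation}\label{eq:model}
\begin{split}
\P(T_{m+1}>t\mid Z,\bar D_{m\vee J},T>t_m)&=e^{-\gamma_m(t)}\,\P(T_m>t\mid Z,\bar D_{m\vee J},T>t_m),\\
\gamma_m(t)&=D_m\Gamma_m(t)+Z\{B_Z(t\wedge t_{m+1})-B_Z(t\wedge t_m)\}.
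\end{split}
\end{equation}
Here $\Gamma_m(t)$ is the cumulative effect by time $t$ of the dose at visit $m$, and $B_Z$ is the direct effect of assignment. These functions are continuous, $B_Z(0)=0$, and $\Gamma_m=0$ on $[0,t_m]$. The estimand is $B=(\Gamma,B_Z)$, where $\Gamma=(\Gamma_1,\dots,\Gamma_M)^\top$. On $I_m$ we identify $\Gamma$ with its first $m$ coordinates. The permitted carry-over is specified by known matrices $L_m$, with $m$ rows and linearly independent columns:
\begin{equation}\label{eq:lag}
\Gamma(t)-\Gamma(t_m)\in\operatorname{range}(L_m),\qquad t\in I_m.
\end{equation}
We call any function with these properties of $\Gamma$ \emph{admissible}. Two choices matter most.
\begin{enumerate}
\item \emph{Short-lived effects}: $L_m=e_m$, the $m$th unit vector. Then $\Gamma_m(t)=B_D(t\wedge t_{m+1})-B_D(t\wedge t_m)$, where $B_D=\sum_m\Gamma_m$.
\item \emph{Arbitrary carry-over}: $L_m$ is the identity, and \eqref{eq:lag} is no restriction.
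\end{enumerate}
With $J=1$ and short-lived effects, \eqref{eq:model} is the model of \citet{ying2022}, with the direct effect removed one interval at a time as in the proof given there. With $J=M$, later treatment does not modify the effect of earlier treatment. This holds if, given $(Z,\bar D_M)$ and an unmeasured $U$, the hazard of $T_k$ is $\lambda_0(t,U)+\sum_{l<k}\gamma_l'(t)$, which is the form of the simulation model of that paper.

\begin{assump}[IV independence]\label{a:ind}
$Z$ is independent of $T_1$.
\end{assump}

\begin{assump}[No interaction at the first $J$ visits]\label{a:noint}
For each $l\le J$ there are functions $\alpha_{1l},\alpha_{2l}$ such that $\E(D_l\mid Z,T_1)=\alpha_{1l}(Z)+\alpha_{2l}(T_1)$ on $\{T_1>t_l\}$.
\end{assump}

\begin{assump}[History-dependent censoring]\label{a:cens}
For $t\in(t_m,t_{m+1}]$, $\P(C>t\mid Z,\bar D_M,T)$ is a function of $(Z,\bar D_m)$. Also $\P(C\ge\tau\mid Z,\bar D_M,T)>0$.
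\end{assump}

Randomization guarantees Assumption~\ref{a:ind}. \citet{ying2022} imposes Assumption~\ref{a:noint} at all visits and for all values of $T_1$, and takes $C$ independent of $(Z,\bar D_M,T)$.

A \emph{stratum} at visit $m$ is a pair $j=(z,h)$ with $\P(Z=z,\bar D_m=h,T>t_m)>0$. Let $\cS_m$ be the set of these, and let $j^-$ be $j$ with the last treatment deleted. Put $\pi_j=\P\{D_m=h_m\mid (Z,\bar D_{m-1})=j^-,T>t_m\}$. We suppose throughout that, in stratum $j$, $T$ has a bounded hazard $\lambda_j$ on $I_m$. Then
\begin{equation}\label{eq:x}
x_j(t):=\log\P(\bar D_m=h,T>t\mid Z=z)=x_{j^-}(t_m)+\log\pi_j-\int_{t_m}^t\lambda_j(s)\,ds,\qquad t\in I_m.
\end{equation}
In such recursions the term indexed by $j^-$ is zero when $m=1$. On $I_m$, including at $t_m$, we write $x(t)=\{x_j(t)\}_{j\in\cS_m}$. By \emph{the model} we mean all laws with bounded hazards that satisfy \eqref{eq:model}, \eqref{eq:lag} and Assumptions~\ref{a:ind}--\ref{a:cens}.

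Let $A_m$ be the matrix that extracts the first $m\wedge J$ coordinates of a vector in $\mathbb R^m$, and define the smooth functions
\[
K_m(x,g)=\log\frac{\sum_{(1,h)\in\cS_m}\exp(x_{1,h}+h^\top g)}{\sum_{(0,h)\in\cS_m}\exp(x_{0,h}+h^\top g)},\qquad
F_m=A_m\nabla_gK_m,\qquad \M_m=A_m(\nabla_g^2K_m)L_m.
\]
Let $\P_z^t$ be the law on histories with mass proportional to $\exp\{x_{z,h}(t)+h^\top\Gamma(t)\}$. It describes the reweighted survivors in arm $z$. If $\Sigma_z(t)$ is its covariance matrix, then
\[
\M(t):=\M_m\{x(t),\Gamma(t)\}=A_m\{\Sigma_1(t)-\Sigma_0(t)\}L_m,\qquad t\in I_m.
\]

\begin{assump}[IV relevance]\label{a:rank}
For each $m$ and $t\in I_m$, $\M(t)$ has full column rank.
\end{assump}

As in \citet{rig2003}, information comes from a difference of two covariance matrices. Section~\ref{sec:ex} expresses Assumption~\ref{a:rank} through switching probabilities and compares it with invertibility of the design matrix of \citet{ying2022}.

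For the optimality statements only, we need room to perturb the law. We call a law \emph{interior} if $B$ is Lipschitz and, for some $c>0$,
\begin{equation}\label{eq:int}
\lambda_j(t)-\sum_{l=k}^m\gamma_l'(t)\ge c\qquad\text{for all }m,\ j\in\cS_m,\ 1\le k\le m+1\text{ and almost all }t\in I_m,
\end{equation}
where $\gamma_l$ is evaluated at $(Z,\bar D_m)=j$. That is, hazards stay positive as the effects are subtracted.

\section{Estimation}\label{sec:est}

We have $n$ independent patients, and $\E_n$ denotes an average over them. Proposition~\ref{prp:iden} in the appendix shows that, for $t\in I_m$,
\begin{equation}\label{eq:bal}
F_m\{x(t),\Gamma(t)\}=F_m\{x(t_m),\Gamma(t_m)\},
\end{equation}
and that $B_Z(t)=-K_m\{x(t),\Gamma(t)\}$. We first follow the solution of the balance equation \eqref{eq:bal} forward in time, and then use its residuals to gain efficiency.

For $j\in\cS_m$, put $S_j=\one\{(Z,\bar D_m)=j,X>t_m\}$ and $S_j^-=\one\{(Z,\bar D_{m-1})=j^-,X>t_m\}$. Let $y_j(t)=\E\{S_jY(t)\}$, with empirical version $\hat y_j$. Define $\hat x$ by \eqref{eq:x}, replacing $\pi_j$ by $\E_nS_j/\E_nS_j^-$ and $\lambda_j\,ds$ by the Nelson--Aalen increment $\E_n(S_j\,dN)/\hat y_j$. Only observed strata are used. Almost surely all strata are observed, with positive denominators, for large $n$.

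Divide each $I_m$ into $n$ equal parts, and let $t^\flat$ be the last grid point strictly before $t$. Starting from $\tilde\Gamma(0)=0$, set for $t\in(t_m,t_{m+1}]$
\begin{equation}\label{eq:rec}
\begin{split}
\hat r(t,g)&=F_m\{\hat x(t),g\}-F_m\{\hat x(t_m),\tilde\Gamma(t_m)\},\\
\tilde\Gamma(t)&=\tilde\Gamma(t^\flat)-L_m\,\M_m\{\hat x(t),\tilde\Gamma(t^\flat)\}^\dagger\,\hat r\{t,\tilde\Gamma(t^\flat)\},
\end{split}
\end{equation}
where $\dagger$ is the Moore--Penrose inverse. Put $\tilde B_Z(t)=-K_m\{\hat x(t),\tilde\Gamma(t)\}$ and $\tilde B=(\tilde\Gamma,\tilde B_Z)$. The residual $\hat R(t)=\hat r\{t,\tilde\Gamma(t)\}$ belongs to the Hilbert space $\mathbb H=\bigoplus_mL_2(I_m;\mathbb R^{m\wedge J})$.

The second stage uses the linearization of \eqref{eq:rec}. Let $F_t'$ and $K_t'$ be the derivatives of $F_m$ and $K_m$ at $\{x(t),\Gamma(t)\}$. For a perturbation $\xi$ of $x$, set $\dot\Gamma(0)=0$ and, for $t\in I_m$,
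\begin{equation}\label{eq:lin}
\begin{gathered}
b(t)=F_t'\{\xi(t),\dot\Gamma(t_m)\}-F_{t_m}'\{\xi(t_m),\dot\Gamma(t_m)\},\qquad
\dot\Gamma(t)=\dot\Gamma(t_m)-L_m\M(t)^\dagger b(t),\\
\dot B_Z(t)=-K_t'\{\xi(t),\dot\Gamma(t)\},\qquad \dot R(t)=b(t)-\M(t)\M(t)^\dagger b(t).
\end{gathered}
\end{equation}
This defines linear maps $\dot B[\xi]=(\dot\Gamma,\dot B_Z)$ and $\dot R[\xi]$. The influence function of $\hat x$ is
\[
\chi_j(t)=\chi_{j^-}(t_m)+\frac{S_j}{\E S_j}-\frac{S_j^-}{\E S_j^-}-\int_{t_m}^t\frac{d\mathcal M_j}{y_j},\qquad d\mathcal M_j=S_j(dN-Y\lambda_j\,ds).
\]
Put $\phi=\dot B[\chi]$ and $\rho=\dot R[\chi]$. Let $\hat\phi$ and $\hat\rho$ be their plug-in versions for each patient, with the coefficients of \eqref{eq:lin} evaluated at $(\hat x,\tilde\Gamma)$. For $r\in\mathbb H$ define
\[
\hat\Omega r=\E_n(\hat\rho\langle\hat\rho,r\rangle),\qquad
\hat\Theta_t(r)=\E_n\{\hat\phi(t)\langle\hat\rho,(\hat\Omega+a_n)^{-1}r\rangle\},\qquad a_n=n^{-1/5}.
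\]
Our estimator is
\begin{equation}\label{eq:final}
\hat B(t)=\tilde B(t)-\hat\Theta_t(\hat R).
\end{equation}
The correction is a ridge regression on a continuum of moment conditions, a device due to \citet{cf2000}. Let $\phi^*(t)$ be the residual of $\phi(t)$ after coordinatewise projection in $L_2(\P)$ on the closure of $\{\langle\rho,r\rangle:r\in\mathbb H\}$.

A \emph{smooth path} is a family of laws $\P^\epsilon$ in the model, with fixed strata, law of $Z$ and censoring mechanism, such that $(\pi^\epsilon,\lambda^\epsilon,B^\epsilon)$ equals $(\pi,\lambda,B)$ at $\epsilon=0$ and is differentiable there in the supremum norm. An estimator $B^\circ$ is \emph{regular} if, under $\P^{u/\sqrt n}$, the process $\sqrt n(B^\circ-B^{u/\sqrt n})$ has the same tight weak limit for every smooth path and every real $u$. Weak convergence refers to the supremum norm on $[0,\tau]$.

\begin{thm}\label{thm:main}
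Suppose that \eqref{eq:model}, \eqref{eq:lag} and Assumptions~\ref{a:ind}--\ref{a:rank} hold, for any choice of $J$ and $L_1,\dots,L_M$.
\begin{enumerate}
\item[(a)] $\sup_{t\le\tau}|\hat B(t)-B(t)|\to0$ almost surely.
\item[(b)] $\sqrt n(\hat B-B)$ converges weakly to a centered Gaussian process $\G$ with covariance $\E\{\phi^*(s)\phi^*(t)^\top\}$. For each $s,t$ this covariance is consistently estimated by $\E_n\{\hat\phi^*(s)\hat\phi^*(t)^\top\}$, where $\hat\phi^*(t)=\hat\phi(t)-\hat\Theta_t(\hat\rho)$.
\item[(c)] At an interior law, $\hat B$ is regular and efficient: the limit of any regular estimator is distributed as $\G$ plus an independent process.
\end{enumerate}
\end{thm}

The cases $J=1$ with short-lived effects and $J=M$ with arbitrary carry-over give the first two claims of the introduction. The next theorem shows that Assumption~\ref{a:rank} cannot be weakened, by a generalized inverse or by any other means.

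\begin{thm}\label{thm:lower}
Let $\P$ be an interior law in the model, and suppose that $\M(t^*)v=0$ for some $m$, $t^*\in I_m$ and $v\ne0$. Then no estimator is regular at $\P$. Moreover, there are $c>0$ and laws $\P_n$ in the model such that, for large $n$, every estimator $\Gamma^\circ$ satisfies
\[
\max_{Q\in\{\P,\P_n\}}Q\Big\{\sup_{t\le\tau}|\Gamma^\circ(t)-\Gamma_Q(t)|\ge cn^{-1/3}\Big\}\ge\frac14,
\]
where $\Gamma_Q$ is the effect under $Q$. If $\M(t)v=0$ throughout a subinterval of $I_m$ of positive length, the same holds with $n^{-1/4}$ in place of $n^{-1/3}$.
\end{thm}

In particular, regular estimation is impossible if $L_m$ has more than $m\wedge J$ columns. Each dimension of the effect requires a visit without interaction, so our two relaxations cannot both be made in full.

Consistent estimation may still be possible without Assumption~\ref{a:rank}. Let $\mathcal G$ be the set of admissible functions with Lipschitz constant at most a given number, and let $\check\Gamma$ minimize
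\begin{equation}\label{eq:md}
\max_m\sup_{t\in I_m}\big|F_m\{\hat x(t),G(t)\}-F_m\{\hat x(t_m),G(t_m)\}\big|
\end{equation}
over $G\in\mathcal G$. For $t\in I_m$, put $p_z=\P_z^t(D_m=1)$, $\sigma_z=A_m\Sigma_z(t)e_m$ and $\nu(t)=p_0\sigma_1-p_1\sigma_0$. For short-lived effects, $\M(t)=\sigma_1-\sigma_0$.

\begin{thm}\label{thm:sing}
Consider any law in the model with $\Gamma\in\mathcal G$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is the only solution of \eqref{eq:bal} in $\mathcal G$, then $\sup_t|\check\Gamma(t)-\Gamma(t)|\to0$ almost surely.
\item[(b)] Let effects be short-lived. An admissible $G$ with $G(t_m)=\Gamma(t_m)$ solves \eqref{eq:bal} on $I_m$ if and only if $w=\exp(G_m-\Gamma_m)-1$ satisfies
\[
w(t)\{\M(t)+w(t)\nu(t)\}=0,\qquad t\in I_m.
\]
\item[(c)] Let effects be short-lived. Suppose that on $k$ of the intervals $I_m$ we have $\M\equiv0$ while $\nu$ has no zero, and that $\M$ has no zero on the others. Then $B$ is identified and $\sup_t|\check\Gamma(t)-\Gamma(t)|=O_p(n^{-1/2^{k+1}})$.
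\end{enumerate}
\end{thm}

For $k=1$ the rate is $n^{-1/4}$, which is optimal at interior laws by Theorem~\ref{thm:lower}. We do not claim optimality for $k\ge2$. Fourth-root rates under second-order identification are familiar from parametric problems \citep{sargan1983,rot2000}.

\section{Examples}\label{sec:ex}

\subsection{Trials in which patients switch at most once}

Suppose that each patient takes treatment $Z$ until switching, possibly at the first visit, and takes $1-Z$ from then on. For $t\in I_m$ and $l\le m$, let $q_{zl}$ be the probability under $\P_z^t$ of switching at visit $l$, and put $q_z=\sum_{l\le m}q_{zl}$.

\begin{prp}\label{prp:switch}
In this design the following hold.
\begin{enumerate}
\item[(a)] For short-lived effects and any $J$, $\M(t)\neq0$ if $q_{11}(1-q_1)\ne q_{01}(1-q_0)$.
\item[(b)] For short-lived effects, $J=M$ and $q_0+q_1<1$, $\M(t)\ne0$ if and only if $q_{0l}\ne q_{1l}$ for some $l\le m$.
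\item[(c)] For arbitrary carry-over and $J=M$, $\M(t)$ is invertible if $q_{1l}<(1-q_0)q_{0l}$ for all $l\le m$.
\end{enumerate}
\end{prp}

Part (c) applies, for any number of visits, if among reweighted survivors fewer than half of the controls have switched, some controls switched at each visit, and they did so at least twice as often as patients in the other arm.

To compare part (b) with \citet{ying2022}, take $J=M$ together with the assumptions of that paper. Put $\bar p_z=\E(D_m\mid Z=z)$. By \eqref{eq:blip} below, the design matrix used there is a positive multiple of
\begin{equation}\label{eq:ying}
\begin{pmatrix}p_1-p_0&p_1(1-\bar p_1)-p_0(1-\bar p_0)\\1&p_1-\bar p_1\end{pmatrix}.
\end{equation}
No interaction gives $p_1-\bar p_1=p_0-\bar p_0$. The determinant is therefore $p_0(1-p_0)-p_1(1-p_1)$, which is minus the last entry of $\M(t)$. So invertibility of \eqref{eq:ying} implies our rank condition, whatever the switching pattern. The converse fails. Suppose the arms have the same total switching probability, below one half, on every interval after the first, but differ at the first visit. Then \eqref{eq:ying} is singular on all those intervals, while Theorem~\ref{thm:main} still gives root-$n$ inference.

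\subsection{The role of the conditioning set}\label{sec:counter}

Using no interaction at later visits requires more than \eqref{eq:model} with $J=1$. Take $M=2$, $t_2=1$, $\tau=2$ and no censoring. Let $\P(Z=1)=1/2$ and $\P(D_1=1\mid Z)=0.1+0.4Z$. Let $V,V'$ be standard exponential variables, independent of each other and of $(Z,D_1)$. Set
\begin{gather*}
T_1=1+V,\qquad T=T_2=1+(1-D_1)V+D_1V',\\
\P(D_2=1\mid Z,D_1,V,V')=0.1+0.4Z+0.1ZD_1\one(V'>1).
\end{gather*}
Model \eqref{eq:model} holds with $J=1$ and $B=0$. Since $(Z,\bar D_2)$ is independent of $T_1$, Assumptions 1--4 of \citet{ying2022} hold, and both treatments are always observed. Proposition~1 of that paper would give
\[
0=\E\big[(Z-\tfrac12)\{D_2-\E(D_2\mid Z)\}N(2)\big]=\tfrac1{40}\operatorname{cov}\{D_1\one(V'>1),N(2)\mid Z=1\}.
\]
But the covariance is negative, being that of the indicators of two disjoint events of positive probability. The proof there carries a function of $D_2$ through an expectation conditional on $(Z,D_1)$.

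The design matrix again has the form \eqref{eq:ying}, with $p_0=\bar p_0=0.1$ and $p_1,\bar p_1\in[0.5,0.6]$, so the determinant of \eqref{eq:ying} is at most $-0.06$. If the estimator of that paper tended uniformly to zero, its exponential weights would tend to one. Its limit would then be the integral of an invertible matrix against a nonzero measure, which is not identically zero. The estimator is therefore inconsistent here, and the example is excluded there only by the assumption that the truth solves the estimating equation. For our estimator with $J=1$, $\M(t)=0.16$ on $I_1$ and $\M(t)=e^{t-2}/40$ on $I_2$, so Theorem~\ref{thm:main}(a) and (b) apply.

\subsection{Uniqueness without heteroscedasticity}

Let $M=1$, with $p_0\ne p_1$ and both in $(0,1)$. The equations of \citet{ying2022} are then the differential form of those in Proposition~\ref{prp:iden}. Here $\M=(p_1-p_0)(1-p_0-p_1)$ and $\nu=p_0p_1(p_0-p_1)$. By Theorem~\ref{thm:sing}(b), the two roots at time $t$ are
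\[
B_D(t)\qquad\text{and}\qquad B_D(t)-\operatorname{logit}p_0(t)-\operatorname{logit}p_1(t).
\]
The continuous solution is thus unique unless $p_0+p_1$ equals one at some time and differs from one at a later time, in which case it is not. Adding a large constant to all hazards changes neither root, and Lemma~\ref{lem:real} then realizes two different solutions with the same observed law. No rule for choosing between them can always be correct.

If instead there is no confounding and the same fraction $q\in(0,1/2)$ switches in each arm, then $p_0+p_1\equiv1$. The variance of treatment is the same in both arms, yet the roots coincide and $B_D$ is estimable at rate $n^{-1/4}$.

\begin{thebibliography}{99}
\bibitem[Andersen et al.(1993)]{abgk} Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Billingsley(1968)]{bill} Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
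\bibitem[Bu et al.(2025)]{bu2025} Bu, Q., Su, W., Zhao, X. and Liu, Z. (2025). Semiparametric causal inference for right-censored outcomes with many weak invalid instruments. arXiv:2509.13176.
\bibitem[Carrasco and Florens(2000)]{cf2000} Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\bibitem[Dukes et al.(2022)]{dukes2022} Dukes, O., Richardson, D. B., Shahn, Z., Robins, J. M. and Tchetgen Tchetgen, E. J. (2022). Using negative controls to identify causal effects with invalid instrumental variables. arXiv:2204.04119.
\bibitem[Lewbel(2012)]{lew2012} Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics} 30, 67--80.
\bibitem[Li et al.(2026)]{li2026} Li, Y., Deng, Y. and Zhang, B. (2026). Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials. arXiv:2611.11008.
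\bibitem[Liu et al.(2026)]{liu2026} Liu, Y., Ying, A., Xia, Z. and Hou, J. (2026). An instrumental variable approach to account for informative treatment switching in real-world evidence. arXiv:2607.00980.
\bibitem[Martinussen et al.(2017)]{mart2017} Martinussen, T., Vansteelandt, S., Tchetgen Tchetgen, E. J. and Zucker, D. M. (2017). Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. \emph{Biometrics} 73, 1140--1149.
\bibitem[Michiels et al.(2025)]{mich2025} Michiels, H., Vandebosch, A. and Vansteelandt, S. (2025). Adjusting for time-varying treatment switches in randomized clinical trials: the danger of extrapolation and how to address it. \emph{Statistics in Biopharmaceutical Research} 17, 54--66.
\bibitem[Rigobon(2003)]{rig2003} Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85, 777--792.
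\bibitem[Robins and Finkelstein(2000)]{rf2000} Robins, J. M. and Finkelstein, D. M. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. \emph{Biometrics} 56, 779--788.
\bibitem[Robins and Tsiatis(1991)]{rt1991} Robins, J. M. and Tsiatis, A. A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. \emph{Communications in Statistics -- Theory and Methods} 20, 2609--2631.
\bibitem[Rotnitzky et al.(2000)]{rot2000} Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\bibitem[Sargan(1983)]{sargan1983} Sargan, J. D. (1983). Identification and lack of identification. \emph{Econometrica} 51, 1605--1633.
\bibitem[Seaman et al.(2020)]{seaman2020} Seaman, S., Dukes, O., Keogh, R. and Vansteelandt, S. (2020). Adjusting for time-varying confounders in survival analysis using structural nested cumulative survival time models. \emph{Biometrics} 76, 472--483.
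\bibitem[Tchetgen Tchetgen et al.(2021)]{tsw2021} Tchetgen Tchetgen, E. J., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. \emph{Statistical Science} 36, 443--464.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wang et al.(2026)]{wang2026} Wang, R., Chan, K. C. G. and Gao, F. (2026). Principal treatment effects with time-varying nonadherence: instrumented hidden Markov models for survival outcomes. arXiv:2612.00904.
\bibitem[Ying(2022)]{ying2022} Ying, A. (2022). A robust instrumental variable method accounting for treatment switching in open-label randomized controlled trials. arXiv:2204.13219.
\bibitem[Ying and Tchetgen Tchetgen(2023)]{yt2023} Ying, A. and Tchetgen Tchetgen, E. J. (2023). Structural cumulative survival models for estimation of treatment effects accounting for treatment switching in randomized experiments. \emph{Biometrics} 79, 1597--1609.
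\end{thebibliography}

\appendix

\section{Identification}

\begin{prp}\label{prp:iden}
Every law in the model satisfies \eqref{eq:bal} and $B_Z(t)=-K_m\{x(t),\Gamma(t)\}$ on each $I_m$, and $x$ is determined by the observed law. Under Assumption~\ref{a:rank}, $B$ is Lipschitz and $\Gamma$ is the only admissible solution of \eqref{eq:bal}. Hence $B$ is identified.
\end{prp}

Lemma~\ref{lem:real} in Appendix~\ref{app:comp} gives a converse: near an interior law, the model places no other restriction on the treatment probabilities and hazards.

\section{Proofs}

Bounds written $O(\cdot)$ or $O_p(\cdot)$ are uniform in time. We write $\|\cdot\|_2$ for the norm of $L_2(\P)$, and $\|f\|_\Lip=\|f\|_\infty+\|f'\|_\infty$ for functions on an interval $I_m$.

\subsection{Proof of Proposition~\ref{prp:iden}}

Fix $t\in I_m$ and a function $f$ of $(Z,\bar D_J)$. For $k\le m$, both $\{T_{k+1}>t\}$ and $\{T_k>t\}$ are contained in $\{T>t_k\}$. Also $f$ and $\gamma_1,\dots,\gamma_k$ are functions of $(Z,\bar D_{k\vee J})$. So \eqref{eq:model} gives
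\[
\E\big\{fe^{\sum_{l\le k}\gamma_l(t)}\one(T_{k+1}>t)\big\}=\E\big\{fe^{\sum_{l<k}\gamma_l(t)}\one(T_k>t)\big\}.
\]
Chaining these identities and using $\{T_{m+1}>t\}=\{T>t\}$, we obtain
\begin{equation}\label{eq:blip}
\E\big\{fe^{\bar D_m^\top\Gamma(t)+ZB_Z(t)}\one(T>t)\big\}=\E\{f\one(T_1>t)\}.
\end{equation}
With $f=\one(Z=z)$, Assumption~\ref{a:ind} shows that $e^{zB_Z(t)}\sum_he^{x_{z,h}(t)+h^\top\Gamma(t)}=\P(T_1>t)$ for both $z$. This is the formula for $B_Z$. With $f=\one(Z=z)D_l$ and $l\le m\wedge J$, Assumptions~\ref{a:ind} and~\ref{a:noint} give
\[
\P_z^t(D_l=1)=\E(D_l\mid Z=z,T_1>t)=\alpha_{1l}(z)+\E\{\alpha_{2l}(T_1)\mid T_1>t\}.
\]
The $l$th coordinate of $F_m\{x(t),\Gamma(t)\}$ is the difference of these probabilities between arms. It equals $\alpha_{1l}(1)-\alpha_{1l}(0)$, which proves \eqref{eq:bal}.

By Assumption~\ref{a:cens}, $\pi_j=\E S_j/\E S_j^-$. Given $S_j=1$, the times $T\wedge t_{m+1}$ and $C\wedge t_{m+1}$ are independent and $T$ has hazard $\lambda_j$. Thus $\mathcal M_j$ is a martingale in the observed filtration, $y_j$ is bounded away from zero on $I_m$, and $x$ is identified.

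Under Assumption~\ref{a:rank}, Taylor's theorem and compactness give $c>0$ such that
\[
|F_m\{x(t),\Gamma(t)+L_m\theta\}-F_m\{x(t),\Gamma(t)\}|\ge c|\theta|\qquad(t\in I_m,\ |\theta|\le c).
\]
An admissible solution that agrees with $\Gamma$ at $t_m$ has the form $\Gamma+L_m\theta$ on $I_m$, with $\theta$ continuous and $\theta(t_m)=0$. Since $|\theta|$ cannot take values in $(0,c]$, it vanishes. Uniqueness follows by induction on $m$. Finally, for $s$ near $t$, apply the inequality with $L_m\theta=\Gamma(s)-\Gamma(t)$. By \eqref{eq:bal} its left side equals $|F_m\{x(t),\Gamma(s)\}-F_m\{x(s),\Gamma(s)\}|=O(|s-t|)$. So $\Gamma$, and hence $B_Z$, is Lipschitz. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has five steps. We expand $\hat x$, then the recursion, and then the ridge correction, which gives (a) and (b). We next find the scores of all smooth paths, and deduce (c).

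\medskip\noindent{\sc Step 1: Expansion of $\hat x$.} Let $\eps_n$ be $n^{-1/2}$ plus the largest absolute deviation, over $j$ and $t$, of the averages of $S_j$, $S_jY(t)$ and $S_jN(t)$ from their means. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\eps_n=O_p(n^{-1/2})$, and $\eps_n=O\{(\log n/n)^{1/2}\}$ almost surely. We work on the event that $\eps_n$ is below a small constant.

The function $y_j$ is monotone and bounded away from zero. Integration by parts therefore gives
\[
\int_{t_m}^t\hat y_j^{-k}\,\E_n(S_j\,dN)-\int_{t_m}^ty_j^{-k}\,\E(S_j\,dN)=O(\eps_n),\qquad k=1,2.
\]
Hence $\hat x-x=O(\eps_n)$, and the plug-in version of $\chi$ is within $O(\eps_n)$ of $\chi$, uniformly over patients.

The Nelson--Aalen error is $\int\hat y_j^{-1}\E_n(d\mathcal M_j)$. The martingale $\int\one(\hat y_j>0)(\hat y_j^{-1}-y_j^{-1})\E_n(d\mathcal M_j)$ has predictable variation $O_p(n^{-2})$. By Lenglart's inequality \citep[Section II.5.2]{abgk}, its supremum is $O_p(n^{-1})$. Expanding the logarithms of the estimated $\pi_j$ as well, we find
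\begin{equation}\label{eq:xexp}
\hat x-x=\E_n\chi+O_p(n^{-1}).
\end{equation}

Each $\chi_j$ is a finite sum of bounded processes that are monotone in $t$. Such processes have $L_2$ bracketing numbers of polynomial growth, and so do their pairwise products and their linear combinations of fixed length with bounded coefficients. All these classes are Donsker \citep[Theorem 19.5]{vdv}. By \eqref{eq:lin}, $\phi(t)$ and $\rho(t)$ are linear combinations of $\chi(t)$ and of the values of $\chi$ at the visit times, with coefficients Lipschitz on each $I_m$. So they are bounded and centered, and they and their products form Donsker classes. Moreover,
\begin{equation}\label{eq:inc}
\|\phi(t)-\phi(s)\|_2^2=O(|t-s|),\qquad s,t\in I_m.
\end{equation}

\medskip\noindent{\sc Step 2: Expansion of the recursion.} We show that
\begin{equation}\label{eq:Bexp}
\tilde B-B=\dot B[\hat x-x]+O(\eps_n^2),\qquad \hat R=\dot R[\hat x-x]+O(\eps_n^2).
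\end{equation}
Suppose the expansion of $\tilde\Gamma$ holds at $t_m$, as it does for $m=1$. On $I_m$ write
\[
\tilde\Gamma(t)-\Gamma(t)=\tilde\Gamma(t_m)-\Gamma(t_m)+L_m\theta(t),\qquad\theta(t_m)=0.
\]
Since $\Gamma$ is Lipschitz and satisfies \eqref{eq:lag}, we have $\tilde\Gamma(t^\flat)-\Gamma(t)=\tilde\Gamma(t_m)-\Gamma(t_m)+L_m\vartheta$ with $\vartheta=\theta(t^\flat)+O(n^{-1})$. Let $b$ be given by \eqref{eq:lin} with $\xi=\hat x-x$. The Moore--Penrose inverse is smooth on matrices of full column rank. So, while $|\vartheta|$ is below a fixed constant, Taylor's theorem and \eqref{eq:bal} give
\begin{align*}
\hat r\{t,\tilde\Gamma(t^\flat)\}&=b(t)+\M(t)\vartheta+O(\eps_n^2+|\vartheta|^2),\\
\M_m\{\hat x(t),\tilde\Gamma(t^\flat)\}^\dagger&=\M(t)^\dagger+O(\eps_n+|\vartheta|).
\end{align*}
Insert these in \eqref{eq:rec}. The term linear in $\vartheta$ cancels because $\M^\dagger\M$ is the identity, leaving
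\begin{equation}\label{eq:step}
\theta(t)=-\M(t)^\dagger b(t)+O\{\eps_n^2+|\theta(t^\flat)|^2\}.
\end{equation}
The constant does not depend on the grid point. Choose $c_1$ with $|\M^\dagger b|\le c_1\eps_n$. For small $\eps_n$, induction along the grid gives $|\theta|\le(c_1+1)\eps_n$ on $I_m$. The remainder in \eqref{eq:step} is then $O(\eps_n^2)$, which proves the expansion of $\tilde\Gamma$ on $I_m$. Taylor expansions of $K_m$ and $F_m$ give those of $\tilde B_Z$ and $\hat R$.

It follows that $\hat\phi-\phi$ and $\hat\rho-\rho$ are $O(\eps_n)$ uniformly over patients. As $\hat\Omega$ is positive semidefinite, $\hat\Theta_t(\hat R)=O(\eps_n/a_n)$, which tends to zero almost surely. This proves (a).

\medskip\noindent{\sc Step 3: The ridge correction.} We treat one coordinate of $\phi$ at a time. Define $\cR:L_2(\P)\to\mathbb H$ by $\cR f=\E(f\rho)$. Its adjoint is $\cR^*r=\langle\rho,r\rangle$. Put
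\[
\Omega=\cR\cR^*,\qquad\Theta_t(r)=\langle\cR\phi(t),(\Omega+a_n)^{-1}r\rangle,\qquad \Pi_n=\cR^*(\Omega+a_n)^{-1}\cR.
\]
Then $\Theta_t(\rho)=\Pi_n\phi(t)$. Since $\Pi_n=\cR^*\cR(\cR^*\cR+a_n)^{-1}$, the spectral theorem shows that $\Pi_n$ is a contraction converging strongly to the projection $\Pi$ on the closed range of $\cR^*$. By definition $\phi^*=\phi-\Pi\phi$.

By Steps 1 and 2, $\hat\Omega-\Omega$ and $\E_n\{\hat\phi(t)\hat\rho\}-\cR\phi(t)$ have norm $O_p(n^{-1/2})$. The resolvent identity gives $\|\hat\Theta_t-\Theta_t\|=O_p(n^{-1/2}a_n^{-2})$, while $\|\Theta_t\|=O(a_n^{-1})$. By \eqref{eq:xexp} and \eqref{eq:Bexp}, $\hat R=\E_n\rho+O_p(n^{-1})=O_p(n^{-1/2})$. With $\G_n=\sqrt n(\E_n-\E)$, we obtain
\[
\sqrt n\{\hat B(t)-B(t)\}=\G_n\phi(t)-\G_n\Pi_n\phi(t)+O_p(n^{-1/2}a_n^{-2}),
\]
and the remainder is $O_p(n^{-1/10})$. For fixed $t$, the variance of $\G_n(\Pi_n-\Pi)\phi(t)$ tends to zero. So $\hat B(t)$ is asymptotically linear with influence function $\phi^*(t)$, and the finite-dimensional distributions converge as claimed.

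The process $\G_n\phi$ is asymptotically tight by Step 1. For $s,t\in I_m$, put $f=\Pi_n\{\phi(t)-\phi(s)\}$. By \eqref{eq:inc} and boundedness of $\rho$, we have $\|f\|_2^2=O(|t-s|)$ and $\|f\|_\infty^2=O(|t-s|/a_n^2)$. Thus $\G_n\Pi_n\phi$ has continuous paths on $I_m$, and
\[
\E|\G_nf|^4\le3\|f\|_2^4+n^{-1}\|f\|_\infty^2\|f\|_2^2=O(|t-s|^2).
\]
Kolmogorov's criterion \citep[Theorem 12.3]{bill} gives tightness on each $I_m$, and weak convergence follows.

Finally, $\hat\phi^*(t)=\phi(t)-\Pi_n\phi(t)+o_p(1)$ uniformly over patients, and $\E_n|(\Pi_n-\Pi)\phi(t)|^2=o_p(1)$ by Markov's inequality. The law of large numbers now gives consistency of the covariance estimator. This proves (b).

\medskip\noindent{\sc Step 4: Scores of smooth paths.} Let the law be interior. Let $\cX$ be the space of perturbations
\begin{equation}\label{eq:xi}
\xi_j(t)=\xi_{j^-}(t_m)+u_j-\int_{t_m}^tv_j(s)\,ds,\qquad j\in\cS_m,
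\end{equation}
where $v_j\in L_2(I_m)$ and $\sum\pi_ju_j=0$ over each set of strata with a common $j^-$. Apart from terms for assignment and censoring, the log likelihood of one patient is
\begin{equation}\label{eq:lik}
\sum_m\sum_{j\in\cS_m}S_j\Big\{\log\pi_j+\int_{I_m}(\log\lambda_j\,dN-Y\lambda_j\,dt)\Big\}.
\end{equation}
The score in direction $\xi$ is $\ell_\xi=\sum_j\{S_ju_j+\int(v_j/\lambda_j)\,d\mathcal M_j\}$. Contributions from different visits and different martingales are orthogonal, so
\[
\|\ell_\xi\|_2^2=\sum_j\Big\{u_j^2\,\E S_j+\int\frac{y_jv_j^2}{\lambda_j}\Big\},\qquad \E\{\chi_j(t)\ell_\xi\}=\xi_j(t).
\]
Hence $\|\ell_\xi\|_2$ is equivalent to the first-order Sobolev norm of $\xi$, and $\mathcal T_0=\{\ell_\xi:\xi\in\cX\}$ is closed. By inspection it contains every $\chi_j(t)$. By linearity,
\begin{equation}\label{eq:grad}
\E(\phi\,\ell_\xi)=\dot B[\xi],\qquad\cR\ell_\xi=\dot R[\xi].
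\end{equation}

We claim that the derivatives of $x^\epsilon$ along smooth paths are exactly the Lipschitz $\xi\in\cX$ with $\dot R[\xi]=0$, and that the derivative of $B^\epsilon$ is $\dot B[\xi]$. Along a smooth path, let $L_m\vartheta(t)$ be the derivative of $\Gamma^\epsilon(t)-\Gamma^\epsilon(t_m)$. Differentiating \eqref{eq:bal} gives, by induction on $m$, $b+\M\vartheta=0$. So $\vartheta=-\M^\dagger b$ and $\dot R=0$, as required.

Conversely, take such a $\xi$. Set $\pi_j^\epsilon=\pi_j(1+\epsilon u_j)$ and $\Gamma^\epsilon=\Gamma+\epsilon\dot\Gamma$. Suppose that $x^\epsilon=x+\epsilon\xi+O(\epsilon^2)$ in Lipschitz norm has been constructed on the intervals before $I_m$. On $I_m$, define $\bar x^\epsilon$ by \eqref{eq:x} from $x_{j^-}^\epsilon(t_m)$, $\pi_j^\epsilon$ and $\lambda_j+\epsilon v_j$. Consider the defect
\[
d(t)=F_m\{\bar x^\epsilon(t),\Gamma^\epsilon(t)\}-F_m\{\bar x^\epsilon(t_m),\Gamma^\epsilon(t_m)\}.
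\]
Its term of order zero in $\epsilon$ vanishes by \eqref{eq:bal}, and its first-order term is $\epsilon\dot R[\xi]=0$. Since $F_m$ is smooth and all arguments are Lipschitz, Taylor's formula with integral remainder gives $\|d\|_\Lip=O(\epsilon^2)$. Lemma~\ref{lem:repair} now gives $x^\epsilon$ satisfying \eqref{eq:bal} with $\Gamma^\epsilon$, such that $x^\epsilon(t_m)=\bar x^\epsilon(t_m)$ and $\|x^\epsilon-\bar x^\epsilon\|_\Lip=O(\epsilon^2)$. This completes the induction.

The resulting hazards are $\lambda_j+\epsilon v_j+O(\epsilon^2)$, and $B_Z^\epsilon=-K_m(x^\epsilon,\Gamma^\epsilon)$ is within $O(\epsilon)$ of $B_Z$ in Lipschitz norm. So \eqref{eq:int} persists for small $\epsilon$, and Lemma~\ref{lem:real} supplies the smooth path.

\medskip\noindent{\sc Step 5: Efficiency.} We first show that these scores are dense in $\mathcal T=\mathcal T_0\cap\ker\cR$. Define a linear map $Q:\xi\mapsto\zeta$ on $\cX$, one interval at a time. Given $\zeta$ before $I_m$, continue it to $I_m$ by \eqref{eq:xi}, using the $(u,v)$ of $\xi$. Call the result $\bar\zeta$, and put $r=\dot R[\bar\zeta]$ on $I_m$. In the notation of Lemma~\ref{lem:repair}, $b(t)$ and the columns of $\M(t)$ lie in $\mathcal V_m$, so $r(t)\in\mathcal V_m$. Also $r(t_m)=0$. Set
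\[
\zeta(t)=\bar\zeta(t)-W\big[A_m\{\Sigma_0(t)+\Sigma_1(t)\}A_m^\top\big]^\dagger r(t),\qquad t\in I_m.
\]
This replaces $b$ by $b-r=\M\M^\dagger b$, so $\dot R[Q\xi]=0$. Clearly $Q\xi=\xi$ if $\dot R[\xi]=0$. The matrix in brackets has constant range $\mathcal V_m$, so its generalized inverse is Lipschitz. Thus $Q$ involves only point evaluations and multiplication by Lipschitz functions. It is therefore continuous in the Sobolev norm and maps Lipschitz elements to Lipschitz elements. These are dense in $\cX$, and applying $Q$ shows that they are dense in $\ker\dot R$.

Now $\phi^*(t)\in\ker\cR$ by construction, and $\phi^*(t)\in\mathcal T_0$ because $\phi(t)$ and the range of $\cR^*$ lie in $\mathcal T_0$. For $\ell_\xi\in\mathcal T$, \eqref{eq:grad} gives $\E\{\phi^*(t)\ell_\xi\}=\dot B[\xi](t)$. So $\phi^*(t)$ is the efficient influence function.

By \eqref{eq:lik}, smooth paths are differentiable in quadratic mean. Le Cam's third lemma and Step 3 then show that $\hat B$ is regular. The convolution theorem \citep[Theorem 3.11.2]{vw} applies to a parameter with a continuous linear derivative on a linear space of scores. It states that the limit of a regular estimator is the sum of the Gaussian process determined by the efficient influence function and an independent process. This proves (c). \qed

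\subsection{Proof of Theorem~\ref{thm:lower}}

We use Le Cam's two-point method. Scale $v$ so that $|L_mv|=1$. Take an interval $I^*\subset I_m$ of length $\kappa\le1$ that contains $t^*$. Let $\psi$ be the symmetric tent function of height one supported on $I^*$. For $|\delta|\le\kappa$, put $\Gamma^\delta=\Gamma+\delta\psi L_mv$. Its Lipschitz norm is bounded uniformly in $\delta$ and $\kappa$. By Taylor's formula, for a smooth function $H$,
\begin{equation}\label{eq:def}
d:=F_m(x,\Gamma^\delta)-F_m(x,\Gamma)=\delta\psi\,\M v+\delta^2\psi^2H(x,\Gamma,\delta\psi).
\end{equation}
Since $\M$ is Lipschitz, $|\M v|=O(\kappa)$ on $I^*$, while $|\psi'|\le2/\kappa$. So $\|d\|_\Lip=O(|\delta|)$, uniformly in $\kappa$.

For small $\delta$, Lemma~\ref{lem:repair} gives $x^\delta$, equal to $x$ outside the interior of $I^*$, such that $(x^\delta,\Gamma^\delta)$ satisfies \eqref{eq:bal}. The treatment probabilities are unchanged, and the hazards change by $O(|\delta|)$, on $I^*$ only. The derivatives of $\Gamma^\delta$ and $B_Z^\delta=-K_m(x^\delta,\Gamma^\delta)$ differ from those of $\Gamma$ and $B_Z$ by $O(|\delta|/\kappa)$. By \eqref{eq:int} and Lemma~\ref{lem:real}, there is $c_0>0$ such that these quantities come from a law $\P^\delta$ in the model whenever $|\delta|\le c_0\kappa$.

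By \eqref{eq:lik}, the Kullback--Leibler divergence between the observed laws is
\begin{equation}\label{eq:kl}
\mathrm{KL}(\P^\delta,\P)=\sum_{j\in\cS_m}\int_{I^*}y_j^\delta\Big(\lambda_j^\delta\log\frac{\lambda_j^\delta}{\lambda_j}-\lambda_j^\delta+\lambda_j\Big)\le\sum_{j\in\cS_m}\int_{I^*}\frac{(\lambda_j^\delta-\lambda_j)^2}{\lambda_j}\le c_2\delta^2\kappa,
\end{equation}
with $c_2$ independent of $\delta$ and $\kappa$. If $n\,\mathrm{KL}\le1/2$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. The two effects are at distance $|\delta|$. Hence every estimator has error at least $|\delta|/2$, with probability at least $1/4$, under one of the two laws.

Taking $\delta=c_3n^{-1/3}$ and $\kappa=\delta/c_0$, with $c_3$ small, gives the bound $n^{-1/3}$. If $\M v=0$ on a fixed $I^*$, then \eqref{eq:def} gives $\|d\|_\Lip=O(\delta^2)$. The divergence is then $O(\delta^4)$, and we take $\delta=c_3n^{-1/4}$.

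Finally, suppose an estimator is regular. Choose $u>0$ such that its limit has supremum norm less than $u/2$ with probability above $0.9$. Fix $\kappa$ with $c_2u^2\kappa\le1/2$. For this $\kappa$, $\delta\mapsto\P^\delta$ is a smooth path, because the correction in Lemma~\ref{lem:repair} is a smooth function of $(x,\Gamma,\delta\psi)$. Take $\delta=u/\sqrt n$. By regularity, for large $n$ the error is less than $\delta/2$ with probability above $0.8$ under both $\P$ and $\P^\delta$. This contradicts the two-point bound. \qed

\subsection{Proof of Theorem~\ref{thm:sing}}

The bound $\hat x-x=O(\eps_n)$ did not use Assumption~\ref{a:rank}. So \eqref{eq:md} differs from its population version by $O(\eps_n)$, uniformly over $\mathcal G$. The population version vanishes at $\Gamma$, and is therefore $O(\eps_n)$ at $\check\Gamma$. It is continuous on $\mathcal G$, which is compact by the Arzel\`a--Ascoli theorem. Almost surely, every limit point of $\check\Gamma$ thus solves \eqref{eq:bal}. This proves (a).

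Adding $ue_m$ to $\Gamma(t)$ multiplies the mass of history $h$ by $1+wh_m$, where $w=e^u-1$. This changes the mean of $A_m\bar D_m$ in arm $z$ by $w\sigma_z/(1+wp_z)$. Hence
\begin{equation}\label{eq:quad}
F_m\{x(t),\Gamma(t)+ue_m\}-F_m\{x(t),\Gamma(t)\}=\frac{w\{\M(t)+w\nu(t)\}}{(1+wp_0)(1+wp_1)},
\end{equation}
with a positive denominator. This proves (b).

For (c), consider first an interval on which $\M$ has no zero. Nonzero roots $w$ are bounded away from zero, so a continuous solution starting at zero stays there. On an interval with $\M\equiv0$, the equation is $w^2\nu=0$, so again $w=0$. By induction $\Gamma$ is the only admissible solution. Thus $B$ is identified and (a) applies.

Put $\delta_n=\eps_n+|\check\Gamma(t_m)-\Gamma(t_m)|$. The first $m-1$ coordinates are constant on $I_m$, so the left side of \eqref{eq:quad} is $O(\delta_n)$ at $u=\check\Gamma_m(t)-\Gamma_m(t)$. Since $u\to0$ uniformly, we get $u=O(\delta_n)$ on an interval of the first kind and $u=O(\delta_n^{1/2})$ on one of the second. Induction on $m$ gives the rate. \qed

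For $k=1$ the rate also holds under the alternatives that give the bound $n^{-1/4}$ in Theorem~\ref{thm:lower}. They are contiguous to $\P$ because $n\,\mathrm{KL}$ is bounded, and their effects are within $O(n^{-1/4})$ of $\Gamma$.

\subsection{Proof of Proposition~\ref{prp:switch}}

In arm $z$, $D_l$ equals $z$ plus $(1-2z)$ times the indicator of having switched by visit $l$. So the $(l,m)$ entry of $\Sigma_z$ is $(1-q_z)\sum_{k\le l}q_{zk}$. The case $l=1$ gives (a). For (b), the last entry of $\M$ is $(q_1-q_0)(1-q_0-q_1)$. If it vanishes, then $q_0=q_1<1/2$, and the $l$th entry is $(1-q_0)\sum_{k\le l}(q_{1k}-q_{0k})$. This proves (b).

For (c), take $g\ne0$ and put $f_l=\sum_{k=l}^mg_k$, so that $f\ne0$. Then $g^\top\Sigma_zg=\sum_lq_{zl}f_l^2-(\sum_lq_{zl}f_l)^2$. By the Cauchy--Schwarz inequality,
\[
g^\top\Sigma_0g\ge(1-q_0)\sum_lq_{0l}f_l^2>\sum_lq_{1l}f_l^2\ge g^\top\Sigma_1g.
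\]
So $\M=\Sigma_1-\Sigma_0$ is negative definite. \qed

\section{Model Compatibility}\label{app:comp}

Two lemmas ensure that the perturbations used above belong to the model. The first restores the balance equation by a small change of the hazards. Let $\mathcal V_m$ be the span of the vectors $A_m(h-h')$, where $(z,h)$ and $(z,h')$ are strata in $\cS_m$ from the same arm. Any difference of two values of $F_m$ lies in $\mathcal V_m$, and hence so does any directional derivative. For $\eta\in\mathcal V_m$, put $(W\eta)_{z,h}=(2z-1)\eta^\top A_mh$.

\begin{lem}\label{lem:repair}
Let $\bar x$ and $g$ be functions on $I_m$ with Lipschitz norms at most a given constant. If $d:I_m\to\mathcal V_m$ has small enough Lipschitz norm, there is $\eta:I_m\to\mathcal V_m$ such that
\[
F_m(\bar x+W\eta,g)=F_m(\bar x,g)-d,\qquad\|\eta\|_\Lip=O(\|d\|_\Lip).
\]
Here $\eta(t)$ is a smooth function of $\{\bar x(t),g(t),d(t)\}$ and vanishes when $d(t)=0$.
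\end{lem}

\begin{proof}
For fixed vectors $\bar x$ and $g$, the derivative of $\eta\mapsto F_m(\bar x+W\eta,g)$ is $A_m(\Sigma_0+\Sigma_1)A_m^\top$, where $\Sigma_z$ is the covariance matrix of the correspondingly reweighted histories. Every stratum has positive weight. So this matrix has range $\mathcal V_m$ and is positive definite on it, and the map is injective on $\mathcal V_m$. By the inverse function theorem, $(\bar x,g,\eta)\mapsto(\bar x,g,d)$ is a diffeomorphism onto an open set containing every point $(\bar x,g,0)$. The inverse satisfies $\eta(\bar x,g,0)=0$. On bounded sets and for small $d$, therefore, $\eta$ and its derivatives in $(\bar x,g)$ are $O(|d|)$, and its derivative in $d$ is bounded. The chain rule gives the Lipschitz bound.
\end{proof}

The second lemma constructs potential outcomes from a solution of the balance equation.

\begin{lem}\label{lem:real}
Let $x$ be given by \eqref{eq:x}, for treatment probabilities $\pi_j$ and bounded hazards $\lambda_j$. Let $\Gamma$ be a Lipschitz admissible solution of \eqref{eq:bal}, and put $B_Z=-K_m(x,\Gamma)$ on $I_m$. If \eqref{eq:int} holds with $c=0$, then some law in the model has these $\pi$, $\lambda$ and $B$. The law of $Z$, and a censoring mechanism as in Assumption~\ref{a:cens}, may be prescribed.
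\end{lem}

\begin{proof}
The treatment probabilities sum to one and $\Gamma_m(t_m)=0$. So $B_Z(0)=0$, and at $t_m$ the values of $K_{m-1}$ and $K_m$ agree, as do the common coordinates of $F_{m-1}$ and $F_m$. Hence $B_Z$ is continuous. By \eqref{eq:bal}, for $l\le J$ the $l$th coordinate of $F_m\{x(t),\Gamma(t)\}$ has the same value $f_l$ for all $m\ge l$ and $t\in I_m$.

Draw $Z$, and then $\bar D_M$ sequentially from the $\pi_j$. Let $\Lambda$ be the integral of the hazards $\lambda_j$ along this path. Put $\Lambda_k=\Lambda-\sum_{l\ge k}\gamma_l$ on $[0,\tau]$, and extend it with slope one beyond $\tau$. By \eqref{eq:int}, $\Lambda_k$ is nondecreasing. With an independent standard exponential $V$, set $T_k=\inf\{t:\Lambda_k(t)\ge V\}$ and $T=T_{M+1}$. Draw $C$ given $(Z,\bar D_M)$ from the prescribed mechanism, independently of $V$.

Since $\Lambda_k=\Lambda$ on $[0,t_k]$, we have $\{T_k>t\}=\{T>t\}$ there. Also $\P(T_k>t\mid Z,\bar D_M)=e^{-\Lambda_k(t)}$ and $\Lambda_{m+1}=\Lambda_m+\gamma_m$ on $[0,\tau]$. Averaging over the treatments after visit $m\vee J$ gives \eqref{eq:model}. For $t\in I_m$,
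\[
\P(\bar D_m=h,T>t\mid Z=z)=e^{x_{z,h}(t)},\qquad\P(\bar D_m=h,T_1>t\mid Z=z)=e^{x_{z,h}(t)+h^\top\Gamma(t)+zB_Z(t)}.
\]
The first identity shows that the law has the given $\pi$ and $\lambda$. Summing the second over $h$ shows that $\P(T_1>t\mid Z)$ does not depend on $Z$. Multiplying it by $h_l$ before summing gives, for $l\le J$ and $t\ge t_l$,
\[
\E\{D_l\one(T_1>t)\mid Z=1\}-\E\{D_l\one(T_1>t)\mid Z=0\}=f_l\,\P(T_1>t).
\]
Both conclusions extend to $t>\tau$, where each term is its value at $\tau$ times $e^{\tau-t}$. So Assumption~\ref{a:ind} holds, and $\E(D_l\mid Z=1,T_1)-\E(D_l\mid Z=0,T_1)=f_l$ on $\{T_1>t_l\}$. This is Assumption~\ref{a:noint}.
\end{proof}

\end{document}
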